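\documentclass[a4paper,11pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newcommand{\es}{\varepsilon_s}
\newcommand{\Cp}{\mathrm{C}}
\newcommand{\Chet}{\mathrm{C}_{\mathrm{het}}}
\newcommand{\Id}{\mathbf{I}}

\newtheorem{theorem}{Theorem}

\title{Achievability of Log-Determinant Rates in the Discrete-Time Poisson Channel with Mode Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A multimode field of limited average energy passes through a known matrix $H$ and reaches photon counters without dark current. Let $\Sigma$ be the covariance of the received field. For real $H$ and a zero-mean real Gaussian input, a modified minimum-distance decoder is shown to achieve the rate $\frac{1}{2}\log\det(\Id+\Sigma)$. For complex $H$ and a circular Gaussian input, the mutual information is shown to be no less than that of counting photons in the eigenmodes of $\Sigma$, and hence no less than $\frac{1}{2}\log\det(\Id+0.77\,\Sigma)$. Over all dimensions and energies, the ratio of the photon-counting capacity to the heterodyne capacity has infimum exactly $1/2$ for real matrices and exactly $1-\gamma$ for complex matrices, where $\gamma$ is Euler's constant.
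\end{abstract}

\section{Introduction}

Let a vector $x\in\mathbb{C}^n$ of field amplitudes be sent through a linear optical system, described by a non-zero $m\times n$ matrix $H$ known at both ends. The $i$-th of $m$ photon counters sees the amplitude $a_i=(Hx)_i$ and produces a non-negative integer $y_i$. The channel is memoryless, with transition probability
\begin{equation}\label{eq:channel}
  W(y|x)=\prod_{i=1}^m e^{-s_i}\frac{s_i^{y_i}}{y_i!},\qquad s_i=|a_i|^2 .
\end{equation}
This is a model for shot-noise-limited direct detection after dispersion, diffraction, or mode coupling. For $m=n=1$ it is the discrete-time Poisson channel.

We write $\Cp(H,\es)$ for the capacity under the constraint $\E[\|X\|^2]\le\es$. Heterodyne detection of the same field would give $Hx$ in circular Gaussian noise of unit variance, a channel of capacity \cite{telatar}
\begin{equation}\label{eq:het}
  \Chet(H,\es)=\max_{Q\succeq0,\ \tr Q\le\es}\log\det(\Id+HQH^\dagger).
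\end{equation}
Rates are measured in nats. The random counterparts of $x,a,s,y$ are $X,A,S,Y$, and $|y|=\sum_i y_i$. All Gaussian vectors have mean zero.

The case $H=1$ has been studied at length. Lapidoth and Moser \cite{lapidothmoser} proved that
\begin{equation}\label{eq:lm}
  \Cp(1,\es)=\tfrac12\log\es+o(1),\qquad \es\to\infty .
\end{equation}
Upper bounds at finite energy and a low-energy expansion can be found in \cite{cheraghchi} and \cite{wangwornell}. Martinez \cite{martinez07} computed the mutual information $I_\nu(\es)$ obtained when the energy $S$ has a gamma distribution of parameter $\nu$ and mean $\es$. By analyzing a mismatched decoder, he then showed \cite{martinez08} that
\begin{equation}\label{eq:martinez}
  I_{1/2}(\es)\ge\tfrac12\log(1+\es).
\end{equation}

A gamma variable of parameter $1/2$ is the square of a real Gaussian variable. Eq.~\eqref{eq:martinez} therefore says that counting the photons of a real Gaussian amplitude is at least as informative as observing that amplitude in Gaussian noise of unit variance. We ask whether this comparison survives when several amplitudes interfere before they are detected. In other words, does the log-determinant formula of the Gaussian channel give an achievable rate for the channel in Eq.~\eqref{eq:channel}? The usual reduction to parallel channels is of no help, because a receiver which holds only the counts cannot rotate the field.

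Earlier work on vector channels does not settle the question. In the vector Poisson channel of \cite{wangvector}, the matrix acts on the energies, so there is no interference. Elser and Eisebitt \cite{elser} evaluated the mutual information of Eq.~\eqref{eq:channel} for a Fourier matrix and a white Gaussian input, a case which splits into scalar channels. Mecozzi and Shtaif \cite{mecozzi} showed that direct detection of a band-limited field loses at most one bit per complex dimension relative to coherent detection. Their noise enters before an ideal square-law device, and their proof uses that one receiver's output is a function of the other's, which is not so under shot noise. Also with noise before the square law, Chen \emph{et al.} \cite{chen} found numerically that mixing the modes can be better than separating them. We know of no earlier log-determinant lower bound for Eq.~\eqref{eq:channel} with a general matrix.

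We show that the answer is yes for real matrices, for which $\frac12\log\det(\Id+HQH^T)$ is achievable with every real input covariance $Q$ (Theorem~\ref{thm:real}). For complex matrices, we prove that lossless mixing of the eigenmodes of a circular Gaussian field never lowers the information in the counts. It follows that the formula holds with an energy penalty below $1.14$~dB (Theorem~\ref{thm:complex}). Some penalty is unavoidable, whatever the input: the largest fraction of $\Chet$ that photon counting attains on all complex channels is $1-\gamma\approx0.4228$ (Theorem~\ref{thm:ratio}).

\section{Main Results}

Let the input be Gaussian with covariance $Q$, so that the received field $A=HX$ has covariance
\begin{equation}
  \Sigma=HQH^\dagger .
\end{equation}
A counter with $\Sigma_{ii}=0$ never fires, and deleting it changes neither the mutual information nor the non-zero eigenvalues of $\Sigma$. We thus assume that $\Sigma_{ii}>0$ for all $i$.

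We begin with real $H$ and real $X$. The decoder selects the codeword which minimizes the sum, over the channel uses, of the modified distance
\begin{equation}\label{eq:distance}
  d(x,y)=\sum_i a_i^2-2\sum_i y_i+\sum_{i,j}M_{ij}\frac{y_iy_j}{a_ia_j},
  \qquad M=\Sigma(\Id+\Sigma)^{-1}.
\end{equation}
With probability one, no amplitude of a Gaussian codeword vanishes. If $M$ were the identity, $d$ would be Pearson's statistic $\sum_i(y_i-s_i)^2/s_i$. For one mode, it is the distance of \cite{martinez08}, up to a positive factor and a term which depends only on $y$. For several modes it involves the signs of the amplitudes, although the channel law does not.

We follow \cite{martinez08} in using the generalized mutual information. With codewords drawn i.i.d.\ from the input distribution, the decoder achieves the rate \cite{ganti}
\begin{equation}\label{eq:gmi}
  I_{\mathrm{GMI}}=\E\left[\log\frac{e^{-d(X,Y)/2}}{\E\bigl[e^{-d(X',Y)/2}\,\big|\,Y\bigr]}\right]\le I(X;Y),
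\end{equation}
where $X'$ is a copy of $X$ independent of $(X,Y)$, and the free parameter in the exponent has been set to $1/2$.

The denominator can be found exactly by means of an identity conjectured by Drton and Xiao \cite{drton} and proved by Pillai and Meng \cite[Theorem~2.2]{pillai}.\footnote{A related Jacobian identity, which extends Boole's transformation $x\mapsto x-1/x$ to several variables, is due to Aomoto and Forrester \cite{aomoto}.} Let $V$ be a real Gaussian vector whose covariance $M$, possibly singular, has a positive diagonal. For non-negative numbers $\omega_i$ of sum one,
\begin{equation}\label{eq:pm}
  \sum_{i,j}M_{ij}\frac{\omega_i\omega_j}{V_iV_j}\quad\text{has the distribution of}\quad\frac1{G^2},
\end{equation}
where $G$ is a standard real Gaussian variable.

\begin{theorem}\label{thm:real}
Let $H$ be real and let the input be real Gaussian with covariance $Q$. The decoder defined by Eq.~\eqref{eq:distance} achieves the rate
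\begin{equation}\label{eq:rate}
  I_{\mathrm{GMI}}=\tfrac12\log\det(\Id+HQH^T).
\end{equation}
\end{theorem}

This is the mutual information of the same input when $HX$ is observed in real Gaussian noise of unit variance. The size and rank of $H$ are arbitrary, and $H=1$ gives Eq.~\eqref{eq:martinez}.

\begin{proof}
By diagonalizing $\Sigma$, one sees that for every non-negative function $F$,
\begin{equation}\label{eq:tilt}
  \E\bigl[e^{-\|A\|^2/2}F(A)\bigr]=\frac{\E[F(V)]}{\sqrt{\det(\Id+\Sigma)}},
\end{equation}
where $V$ is Gaussian with covariance $M=\Sigma(\Id+\Sigma)^{-1}$. The matrices $M$ and $\Sigma$ have the same kernel, so $M_{ii}>0$. For $y\ne0$, Eqs.~\eqref{eq:tilt} and \eqref{eq:pm}, with $\omega_i=y_i/|y|$, give
\begin{equation}\label{eq:denominator}
  \E\bigl[e^{-d(X',y)/2}\bigr]
  =\frac{e^{|y|}\,\E\bigl[e^{-|y|^2/(2G^2)}\bigr]}{\sqrt{\det(\Id+\Sigma)}}
  =\frac{1}{\sqrt{\det(\Id+\Sigma)}}.
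\end{equation}
The last step is the integral $\int_0^\infty e^{-(g^2+b^2/g^2)/2}\,dg=\sqrt{\pi/2}\,e^{-b}$ for $b\geq0$ \cite[Eq.~3.325]{gradshteyn}. For $y=0$, the same value follows from Eq.~\eqref{eq:tilt} with $F=1$.

It remains to average the distance. Given $X$, the counts are independent Poisson variables, so
\begin{equation}\label{eq:moments}
  \E[Y_i|X]=A_i^2,\qquad \E[Y_iY_j|X]=A_i^2A_j^2+\delta_{ij}A_i^2 .
\end{equation}
Hence $Y_iY_j/(A_iA_j)$ is integrable, with mean $\Sigma_{ij}+\delta_{ij}$, and
\begin{equation}\label{eq:meand}
  \E[d(X,Y)]=\tr\Sigma-2\tr\Sigma+\tr\bigl(M(\Sigma+\Id)\bigr)=0 .
\end{equation}
Substituting Eqs.~\eqref{eq:denominator} and \eqref{eq:meand} in Eq.~\eqref{eq:gmi} gives Eq.~\eqref{eq:rate}.
\end{proof}

The proof uses little of the Poisson law. Suppose that the outputs are any non-negative variables with conditional means $s_i$ and conditional covariance matrix at most $\diag(s_1,\dots,s_m)$. Then Eq.~\eqref{eq:denominator} is unchanged and $\E[d(X,Y)]\le0$, so the same decoder still achieves the rate in Eq.~\eqref{eq:rate}.

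We turn to complex matrices, for which we take a circular Gaussian input and use a different method. Each energy $S_i$ is now exponential, that is, gamma of parameter $1$. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\Sigma$. If an interferometer sent each eigenmode to its own counter, the mutual information would be $\sum_jI_1(\lambda_j)$.

We need a representation of the function
\begin{equation}\label{eq:f}
  f(k)=k\bigl(\psi(k+1)-\log k\bigr),
\end{equation}
where $\psi$ is the digamma function. For $r>0$, define
\begin{equation}
  w(r)=\frac1{r^2}-\frac1{4\sinh^2(r/2)}>0,\qquad \eta(r)=1-e^{-r}.
\end{equation}
The integral of $w$ over $(r,\infty)$ is $1/r-1/(e^r-1)$. The Laplace transform of the latter function, evaluated at $k$, is $\psi(k+1)-\log k$, by \cite[Eq.~5.9.13]{dlmf} and $\psi(k+1)=\psi(k)+1/k$. An exchange of integrals now gives the first of the formulas
\begin{equation}\label{eq:frep}
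  f(k)=\int_0^\infty(1-e^{-kr})\,w(r)\,dr,\qquad \int_0^\infty w(r)\,dr=\frac12 ,
\end{equation}
and the second is the limit of $1/r-1/(e^r-1)$ at $r=0$.

\begin{theorem}\label{thm:complex}
Let $H$ be complex and let the input be circular Gaussian with covariance $Q$. Then
\begin{equation}\label{eq:eigen}
  I(X;Y)\ge\sum_jI_1(\lambda_j)=\int_0^\infty\log\det\bigl(\Id+\eta(r)\Sigma\bigr)\,w(r)\,dr ,
\end{equation}
with equality if and only if every two of the amplitudes $A_i$ are either independent or proportional. In particular,
\begin{align}
  I(X;Y)&\ge(1-\gamma)\log\det(\Id+\Sigma),\label{eq:fraction}\\
  I(X;Y)&\ge\tfrac12\log\det(\Id+c\,\Sigma),\qquad c=\frac{e^{1+\gamma}}{2\pi}\approx0.7705 .\label{eq:penalty}
\end{align}
\end{theorem}

A lossless interferometer leaves the non-zero eigenvalues of $\Sigma$ unchanged. For a circular Gaussian field, the interferometer which separates the eigenmodes is therefore the least informative one that can be placed before the counters.

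The idea of the proof is that, given the counts, each energy has a gamma distribution with a fixed scale and a random integer parameter. The conditional law of this parameter is complicated, but its unconditional law is determined by the prior.

\begin{proof}
First, we introduce an exposure time $t\in(0,1]$. Let $Y_t$ be the counts with conditional means $tS_i$, and put $J(t)=I(X;Y_t)$ and $\hat S_i=\E[S_i|Y_t]$. We have
\begin{equation}\label{eq:derivative}
  I(X;Y)=\int_0^1\sum_i\E\bigl[S_i\log S_i-\hat S_i\log\hat S_i\bigr]\,dt .
\end{equation}
This is the known relation between information and estimation in Poisson channels \cite{guo,atar,wangvector}, which we verify in our setting. Let
\begin{equation}
  L_t(y)=\E\Bigl[\prod_ie^{-tS_i}S_i^{y_i}\Bigr],\qquad
  p_t(y)=\frac{t^{|y|}L_t(y)}{\prod_iy_i!},\qquad
  \hat s_i(y)=\frac{L_t(y+e_i)}{L_t(y)},
\end{equation}
where $e_i$ is the $i$-th unit vector. Then $p_t$ is the law of $Y_t$, $\hat S_i=\hat s_i(Y_t)$, and
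\begin{equation}\label{eq:J}
  J(t)=t\sum_i\E[S_i\log S_i-S_i]-\sum_yp_t(y)\log L_t(y).
\end{equation}
Direct differentiation gives $\partial_t\log L_t(y)=-\sum_i\hat s_i(y)$ and
\begin{equation}
  \partial_tp_t(y)=\sum_i\bigl(p_t(y-e_i)\hat s_i(y-e_i)-p_t(y)\hat s_i(y)\bigr),
\end{equation}
where terms with a negative count are zero. After a shift of the summation index, the last sum in Eq.~\eqref{eq:J} is seen to have derivative $\sum_i\E[\hat S_i\log\hat S_i-\hat S_i]$. Since $\E[\hat S_i]=\E[S_i]$, the integrand in Eq.~\eqref{eq:derivative} is $J'(t)$.

To justify the termwise differentiation, note that $\sum_iS_i$ has a finite exponential moment. Thus $p_t(y)$ decays geometrically in $|y|$, uniformly in $t\leq1$. Jensen's inequality and the bound $L_t(y)\le\E[(\sum_iS_i)^{|y|}]$ give $|\log L_t(y)|=O(1+|y|^2)$. Also $p_t(y)\hat s_i(y)=(y_i+1)p_t(y+e_i)/t$. All the series therefore converge absolutely and uniformly on compact subsets of $(0,1]$. Finally, bounding $J(t)$ by means of an output law with independent Poisson components gives $0\le J(t)\le t\sum_i\E[S_i\log(S_i/\Sigma_{ii})]$. Hence $J(t)\to0$ as $t\to0$, and Eq.~\eqref{eq:derivative} follows.

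Next, we fix $t$ and $i$ and describe the posterior law of $S_i$. Write $A=BU$, where $B=HQ^{1/2}$ and $U$ is a standard circular Gaussian vector, and set
\begin{equation}
  K=\Id+tB^\dagger B,\qquad M=BK^{-1}B^\dagger=\Sigma(\Id+t\Sigma)^{-1},\qquad
  \mu_i=M_{ii},\qquad\sigma_i=\Sigma_{ii}.
\end{equation}
Given $Y_t=y$, the density of $U$ is proportional to $\bigl|\prod_j(Bu)_j^{y_j}\bigr|^2e^{-u^\dagger Ku}$. The $i$-th row of $BK^{-1/2}$ has squared norm $\mu_i>0$. There is thus a unitary matrix $R$ such that $Z=RK^{1/2}U$ satisfies $A_i=\sqrt{\mu_i}\,Z_1$. The posterior density of $Z$ is proportional to
\begin{equation}\label{eq:husimi}
  |P(z)|^2e^{-\|z\|^2},\qquad P(z)=\sum_{k=1}^{|y|+1}z_1^{k-1}P_k(z_2,\dots,z_n),
\end{equation}
where $P$ is a non-zero polynomial in $z$ which contains no complex conjugates.\footnote{In quantum optics, Eq.~\eqref{eq:husimi} is a Husimi function, and the next step is the standard expansion of its phase average in number states.} Integration over the phase of $z_1$ removes the cross terms of $|P|^2$. Integrating also over $z_2,\dots,z_n$, we find that the posterior density of $|Z_1|^2$ at $\rho$ is
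\begin{equation}\label{eq:mixture}
  \sum_k\pi_k(y)\frac{\rho^{k-1}e^{-\rho}}{(k-1)!},\qquad \pi_k(y)\ge0,\quad\sum_k\pi_k(y)=1 .
\end{equation}
We may therefore adjoin a random positive integer $\nu_i$ such that, given $(Y_t,\nu_i)$, the energy $S_i$ is gamma of parameter $\nu_i$ and mean $\mu_i\nu_i$.

For this gamma law, the mean of $S_i\log S_i$ is $\mu_i\nu_i(\psi(\nu_i+1)+\log\mu_i)$. Moreover $\hat S_i=\E[\mu_i\nu_i|Y_t]$, so that Jensen's inequality gives
\begin{equation}\label{eq:jensen}
  \E\bigl[S_i\log S_i-\hat S_i\log\hat S_i\bigr]
  \ge\E\bigl[S_i\log S_i-\mu_i\nu_i\log(\mu_i\nu_i)\bigr]=\mu_i\E[f(\nu_i)] .
\end{equation}

Unconditionally, $S_i$ is exponential with mean $\sigma_i$. Computing $\E[e^{-\theta S_i}]$ in two ways, we obtain
\begin{equation}
  \E\bigl[(1+\theta\mu_i)^{-\nu_i}\bigr]=\frac1{1+\theta\sigma_i},\qquad\theta\ge0 .
\end{equation}
The choice $\theta=(e^r-1)/\mu_i$, together with Eq.~\eqref{eq:frep}, yields
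\begin{equation}\label{eq:g}
  \mu_i\E[f(\nu_i)]=\int_0^\infty g_r(\sigma_i,\mu_i)\,w(r)\,dr,\qquad
  g_r(\sigma,\mu)=\frac{(e^r-1)\sigma\mu}{(e^r-1)\sigma+\mu},
\end{equation}
where we put $g_r(0,0)=0$.

We now sum over the counters. The function $g_r$ is concave on $\sigma,\mu\ge0$, because it is the minimum over real $\alpha$ of the linear functions $\alpha^2(e^r-1)\sigma+(1-\alpha)^2\mu$. Let $\Sigma=T\diag(\lambda_1,\dots,\lambda_m)T^\dagger$ with $T$ unitary. Then
\begin{equation}
  (\sigma_i,\mu_i)=\sum_j|T_{ij}|^2\Bigl(\lambda_j,\frac{\lambda_j}{1+t\lambda_j}\Bigr),
\end{equation}
and the matrix with entries $|T_{ij}|^2$ is doubly stochastic. Therefore
\begin{equation}\label{eq:concave}
  \sum_ig_r(\sigma_i,\mu_i)\ge\sum_jg_r\Bigl(\lambda_j,\frac{\lambda_j}{1+t\lambda_j}\Bigr)
  =\sum_j\frac{\eta(r)\lambda_j}{1+t\eta(r)\lambda_j}.
\end{equation}
We insert Eqs.~\eqref{eq:jensen}, \eqref{eq:g} and \eqref{eq:concave} in Eq.~\eqref{eq:derivative}. The integrands are non-negative, so we may integrate first over $t$, which gives
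\begin{equation}\label{eq:integrated}
  I(X;Y)\ge\sum_j\int_0^\infty\log\bigl(1+\eta(r)\lambda_j\bigr)\,w(r)\,dr .
\end{equation}
For $m=n=1$ we have $\nu_1=Y_t+1$, and Eqs.~\eqref{eq:jensen} and \eqref{eq:concave} are equalities. The $j$-th summand in Eq.~\eqref{eq:integrated} is thus $I_1(\lambda_j)$, and Eq.~\eqref{eq:eigen} is proved.

Suppose that every two amplitudes are independent or proportional. After a permutation, $\Sigma$ is then block diagonal with blocks of rank one. The total counts of the blocks are a sufficient statistic, and they are the outputs of independent scalar channels whose mean energies are the non-zero $\lambda_j$. Hence equality holds. Conversely, equality in Eq.~\eqref{eq:eigen} forces equality in Eq.~\eqref{eq:jensen} for some $t$ and all $i$. By strict convexity, each $\nu_i$ is then a function of $Y_t$. The output $y=e_j$ has positive probability, and for it $P$ is the linear form which expresses $A_j$ in terms of $Z$. Its coefficient vector has squared norm $M_{jj}$, and its first coefficient has squared modulus $|M_{ij}|^2/M_{ii}$. Thus
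\begin{equation}
  \pi_2(e_j)=1-\pi_1(e_j)=\frac{|M_{ij}|^2}{M_{ii}M_{jj}}
\end{equation}
must be $0$ or $1$. It follows that, after a permutation, $M$ is block diagonal with blocks of rank one, and so is $\Sigma=M(\Id-tM)^{-1}$.

Finally, we evaluate the constants. Since $0<\eta<1$, we have $\log(1+\eta\lambda)\ge\eta\log(1+\lambda)$. As $\int\eta w\,dr=f(1)=1-\gamma$, this gives Eq.~\eqref{eq:fraction}. Further, $\log(1+\eta\lambda)$ is a convex function of $\log\eta$, and $2w$ is a probability density. Jensen's inequality gives Eq.~\eqref{eq:penalty} with $\frac12\log c=\int w\log\eta\,dr$. Expanding $\log\eta=-\sum_ke^{-kr}/k$ and using Eq.~\eqref{eq:frep},
\begin{align}
  \tfrac12\log c&=\sum_{k=1}^\infty\Bigl(\psi(k+1)-\log k-\frac1{2k}\Bigr)\notag\\
  &=\lim_{\ell\to\infty}\biggl(\Bigl(\ell+\frac12\Bigr)\sum_{k=1}^\ell\frac1k-(1+\gamma)\ell-\log\ell!\biggr)
  =\frac{1+\gamma-\log2\pi}{2},
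\end{align}
by Stirling's formula and $\sum_{k\le\ell}1/k=\log\ell+\gamma+1/(2\ell)+O(\ell^{-2})$.
\end{proof}

For circular Gaussian inputs neither constant can be increased, since Eq.~\eqref{eq:eigen} gives $I_1(\lambda)\sim(1-\gamma)\lambda$ as $\lambda\to0$ and $I_1(\lambda)=\frac12\log(c\lambda)+o(1)$ as $\lambda\to\infty$. On a single mode, a change of input raises the factor $1-\gamma$ to $1/2$, by Eq.~\eqref{eq:martinez}. One might expect a suitable input to do the same for every matrix. The last theorem shows that this is impossible.

\begin{theorem}\label{thm:ratio}
With the infima taken over all $\es>0$ and all non-zero matrices of all sizes,
\begin{equation}
  \inf_{H\ \mathrm{real}}\frac{\Cp(H,\es)}{\Chet(H,\es)}=\frac12,\qquad
  \inf_{H\ \mathrm{complex}}\frac{\Cp(H,\es)}{\Chet(H,\es)}=1-\gamma .
\end{equation}
\end{theorem}

The second infimum is approached by matrices which turn every input into a speckle pattern, used at a low energy per mode. That a uniformly random measurement extracts at most $1-\gamma$ nats from one quantum is known from the work of Jozsa, Robb and Wootters on subentropy \cite{jozsa}. The upper bound below applies this idea to each photon.

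\begin{proof}
The lower bounds follow from Theorem~\ref{thm:real} and Eq.~\eqref{eq:fraction}, applied to the water-filling covariance which attains the maximum in Eq.~\eqref{eq:het}. This covariance is real when $H$ is real. For $H=1$, the ratio tends to $1/2$ as $\es\to\infty$, by Eq.~\eqref{eq:lm}.

For the complex upper bound, fix $n$, $\es$ and $\delta\in(0,1)$. Let $h_1,h_2,\dots$ be independent standard circular Gaussian vectors in $\mathbb{C}^n$, and let $H$ have the rows $h_i^\dagger/\sqrt m$, $i=1,\dots,m$. For a unit vector $\xi$, put
\begin{equation}
  \tau(\xi)=\|H\xi\|^2=\frac1m\sum_i|h_i^\dagger\xi|^2,\qquad
  \kappa(\xi)=\frac1m\sum_i|h_i^\dagger\xi|^2\log|h_i^\dagger\xi|^2 .
\end{equation}
Since $|h_i^\dagger\xi|^2$ is exponential with mean one, the summands have means $1$ and $1-\gamma$, respectively. They are continuous on the compact unit sphere and bounded in modulus by the integrable variable $1+\|h_i\|^4$. By the uniform strong law of large numbers \cite[Theorem~2]{jennrich}, almost surely $\tau\to1$ and $\kappa\to1-\gamma$ as $m\to\infty$, uniformly in $\xi$. We can therefore fix a matrix $H$ such that, for all unit vectors $\xi$,
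\begin{equation}\label{eq:speckle}
  |\tau(\xi)-1|\le\delta,\qquad
  \frac{\kappa(\xi)}{\tau(\xi)}-\log\tau(\xi)\le1-\gamma+\delta .
\end{equation}

Take any input with $\E[\|X\|^2]\le\es$. The total count $N=|Y|$ has mean at most $(1+\delta)\es$. The geometric law has the largest entropy for a given mean, so
\begin{equation}
  I(X;N)\le1+\log\bigl(1+(1+\delta)\es\bigr).
\end{equation}
Given $N$ and $X=x\ne0$, the output is multinomial with probabilities $q_i=|h_i^\dagger\xi|^2/(m\tau(\xi))$, where $\xi=x/\|x\|$. Its divergence from the multinomial law with $N$ trials and uniform probabilities is
\begin{equation}
  N\sum_iq_i\log(mq_i)=N\Bigl(\frac{\kappa(\xi)}{\tau(\xi)}-\log\tau(\xi)\Bigr)\le N(1-\gamma+\delta).
\end{equation}
For $x=0$, both $N$ and the divergence vanish. The mean of this divergence is an upper bound on $I(X;Y|N)$, and $I(X;Y)=I(X;N)+I(X;Y|N)$. On the other hand, $H^\dagger H\succeq(1-\delta)\Id$ by Eq.~\eqref{eq:speckle}. Taking $Q=(\es/n)\Id$ in Eq.~\eqref{eq:het}, we obtain
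\begin{equation}\label{eq:converse}
  \frac{\Cp(H,\es)}{\Chet(H,\es)}\le
  \frac{(1-\gamma+\delta)(1+\delta)\es+1+\log\bigl(1+(1+\delta)\es\bigr)}{n\log\bigl(1+(1-\delta)\es/n\bigr)} .
\end{equation}
The right-hand side tends to $1-\gamma$ if we let $\delta\to0$, then $n\to\infty$, and then $\es\to\infty$.
\end{proof}

The results also apply to intersymbol interference. Let the field pass through a filter with finitely many taps and frequency response $\hat h(\theta)$, and let $\es$ be the energy per symbol. We send blocks of $n$ white Gaussian symbols, separated by as many zeros as the filter has memory. Then $H^\dagger H$ is the Toeplitz matrix of $|\hat h|^2$. By Theorem~\ref{thm:real} and Szeg\H{o}'s limit theorem, the rate
\begin{equation}
  \frac1{4\pi}\int_{-\pi}^{\pi}\log\bigl(1+\es|\hat h(\theta)|^2\bigr)\,d\theta
\end{equation}
is achievable when the taps are real. By Theorem~\ref{thm:complex}, the same holds for complex taps with $c\,\es$ in place of $\es$. No precoding or optical equalization is needed, and the filter may have spectral nulls.

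Our bounds do not improve the known ones for a single mode, and they do not cover dark current. Two further questions remain open. One is whether $I(X;Y)\ge\sum_jI_{1/2}(\lambda_j)$ for real matrices and real Gaussian inputs, in analogy with Eq.~\eqref{eq:eigen}. The other is the value of the largest constant $c^*$ such that $\Cp(H,\es)\ge\frac12\Chet(H,c^*\es)$ for all complex $H$ and all $\es$. Eq.~\eqref{eq:penalty} and the matrices used in Eq.~\eqref{eq:converse} show that $e^{1+\gamma}/(2\pi)\le c^*\le2(1-\gamma)$, so that the worst-case penalty lies between $0.72$ and $1.14$~dB.

\end{document}
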